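# Supermodularity in Mean-Partition Problems via Summation by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Hwang proved that the $\lambda$ function of the labeled single-shape mean-partition problem is supermodular. We prove their theorem in a few lines, with no induction and no case analysis. One summation by parts writes $\lambda$ as a nonnegative combination of sum-partition functions, whose supermodularity takes one line to verify. The same identity determines the cases of equality. We also show by an example that supermodularity can fail in the labeled bounded-shape model, the case they left open.

**Key words:** mean-partition, sum-partition, supermodular, summation by parts

## 1. Introduction

Let $\lambda$ be a real function on the subsets of $\{1,\ldots,p\}$ with $\lambda(\emptyset)=0$. It is *supermodular* if

$$\lambda(I\cup J)+\lambda(I\cap J)\geqslant\lambda(I)+\lambda(J)\quad\text{for all } I,J. \tag{1.1}$$

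It is *strictly supermodular* if, in addition, (1.1) is strict whenever $I$ and $J$ are *incomparable*, that is, neither contains the other.

For a permutation $\sigma$ of $\{1,\ldots,p\}$, let $\lambda_\sigma$ be the vector whose coordinate $\sigma_k$ equals $\lambda(\{\sigma_1,\ldots,\sigma_k\})-\lambda(\{\sigma_1,\ldots,\sigma_{k-1}\})$. The convex hull $H^\lambda$ of these vectors is the *permutation polytope* of $\lambda$. Much of the interest in (1.1) comes from the following result of Shapley [9], which we quote only as motivation.

**THEOREM 1.** *If $\lambda$ is supermodular, then the vertices of $H^\lambda$ are the vectors $\lambda_\sigma$, and $H^\lambda$ consists of all $x\in\mathbb R^p$ with $\sum_{i\in I}x_i\geqslant\lambda(I)$ for every $I$ and equality for $I=\{1,\ldots,p\}$.*

In a labeled single-shape partition problem, the indices of real numbers $\theta_1\leqslant\cdots\leqslant\theta_n$ are divided into parts $\pi_1,\ldots,\pi_p$ of prescribed positive sizes. The vector $(n_1,\ldots,n_p)$ of sizes is the *shape*. Gao et al. [7] treated objectives that depend on the sums of the parts. They showed that the least possible total of the sums of the parts indexed by $I$ is a supermodular function of $I$.

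Anily and Federgruen [1] considered objectives that depend on the means of the parts. Chang and Hwang [4, Theorem 4] showed that the least possible total of the means is also supermodular. Their proof compares the effects of deleting the smallest part from two nested sets. The comparison is made by induction when that part has size one, and is then extended to larger sizes. A second induction, with two cases, yields the theorem. This is the only earlier proof we know. Further work on mean-partitions appears in [3, 5], of which we have seen only the abstracts.

In Section 2 we prove the theorem, for all shapes and all real $\theta$'s, by writing the inequality for means as a nonnegative combination of $p$ inequalities for sums. Both ingredients are classical. The inequality for sums is that of [7], and we include its proof. The summation by parts is the one used in Edmonds' greedy algorithm [6] and in the Lovász extension [8] (see [2, Section 2]); it is also a familiar way to show that weighted matroid rank functions are submodular. Our contribution is to observe that it applies to mean-partitions. Sections 3 and 4, which the proof does not need, treat the model left open in [4] and the cases of equality.

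## 2. Supermodularity

Number the parts so that $n_1\leqslant\cdots\leqslant n_p$. For $I\subseteq\{1,\ldots,p\}$ write

$$n(I)=\sum_{i\in I}n_i,\qquad \mu(I)=\sum_{j=1}^{n(I)}\theta_j,\qquad I_k=I\cap\{1,\ldots,k\},$$

so that $I_0=\emptyset$ and $I_p=I$. Starting from $\theta_1$, cut off consecutive blocks of sizes $n_k$, $k\in I$, in increasing order of $k$. The function of Chang and Hwang [4, (2.1)] is the sum of the means of these blocks:

$$\lambda(I)=\sum_{k\in I}\frac1{n_k}\sum_{j=n(I_{k-1})+1}^{n(I_k)}\theta_j. \tag{2.1}$$

We begin with the inequality for sums.

**LEMMA 2** (Gao et al. [7])**.** *$\mu$ is supermodular.*

*Proof.* Since the $\theta$'s are nondecreasing and $n(J)\geqslant n(I\cap J)$,

$$\mu(I\cup J)-\mu(J)=\sum_{t=1}^{n(I\setminus J)}\theta_{n(J)+t}\;\geqslant\sum_{t=1}^{n(I\setminus J)}\theta_{n(I\cap J)+t}=\mu(I)-\mu(I\cap J).\qquad\square$$

**THEOREM 3** (Chang and Hwang [4])**.** *For all real $\theta_1\leqslant\cdots\leqslant\theta_n$ and all positive integers $n_1\leqslant\cdots\leqslant n_p$ with sum $n$, the function $\lambda$ in (2.1) is supermodular.*

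*Proof.* Put $c_k=1/n_k-1/n_{k+1}$ for $k<p$, and $c_p=1/n_p$. Then every $c_k\geqslant0$. The inner sum in (2.1) is $\mu(I_k)-\mu(I_{k-1})$, and this difference is zero for $k\notin I$. As $\mu(I_0)=0$, summation by parts gives

$$\lambda(I)=\sum_{k=1}^p\frac{\mu(I_k)-\mu(I_{k-1})}{n_k}=\sum_{k=1}^p c_k\,\mu(I_k). \tag{2.2}$$

Since $(I\cup J)_k=I_k\cup J_k$ and $(I\cap J)_k=I_k\cap J_k$, Lemma 2 yields

$$\begin{aligned}\lambda(I\cup J)+\lambda(I\cap J)&=\sum_{k=1}^p c_k\,[\mu(I_k\cup J_k)+\mu(I_k\cap J_k)]\\&\geqslant\sum_{k=1}^p c_k\,[\mu(I_k)+\mu(J_k)]=\lambda(I)+\lambda(J).\qquad\square\end{aligned}$$

*Remark.* Identity (2.2) also recovers the fact [4, Lemma 2] that $\lambda(I)$ is the least total of the means of the parts indexed by $I$. Indeed, $1/n_i=c_i+\cdots+c_p$, so every partition $\pi$ of the given shape satisfies

$$\sum_{i\in I}\frac1{n_i}\sum_{j\in\pi_i}\theta_j=\sum_{k=1}^p c_k\sum_{i\in I_k}\sum_{j\in\pi_i}\theta_j\geqslant\sum_{k=1}^p c_k\,\mu(I_k)=\lambda(I).$$

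The inequality holds because $\mu(I_k)$ is the sum of the $n(I_k)$ smallest $\theta$'s. The blocks in (2.1) attain equality.

## 3. Other Mean-Partition Models

Now let the shape range over a set $S$. For $s\in S$, let $\lambda_s(I)$ be the least total of the means of the parts indexed by $I$ in a partition of shape $s$. By the remark above, it is computed by cutting off blocks as in (2.1), smaller parts first. Following [4], put $\lambda(I)=\min_{s\in S}\lambda_s(I)$.

In the labeled *constrained-shape* model, $S$ is arbitrary. In the labeled *bounded-shape* model, $S$ consists of all shapes with sum $n$ that satisfy given bounds $L_i\leqslant n_i\leqslant U_i$. The *unlabeled* version of a model also admits every permutation of its shapes. Chang and Hwang decided supermodularity for all these models except the labeled bounded-shape one, for which we give a counterexample.

**THEOREM 4.** *There is a labeled bounded-shape problem with $p=3$ and $n=6$ for which $\lambda$ is not supermodular.*

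*Proof.* Take $\theta=(0,0,1,1,1,1)$ with the bounds $2\leqslant n_1\leqslant4$ and $1\leqslant n_2,n_3\leqslant2$. There are four shapes, and their values are as follows.

| $s$ | $\lambda_s(\{1\})$ | $\lambda_s(\{1,2\})$ | $\lambda_s(\{1,3\})$ | $\lambda_s(\{1,2,3\})$ |
|---|---|---|---|---|
| $(2,2,2)$ | $0$ | $1$ | $1$ | $2$ |
| $(3,1,2)$ | $1/3$ | $2/3$ | $1$ | $3/2$ |
| $(3,2,1)$ | $1/3$ | $1$ | $2/3$ | $3/2$ |
| $(4,1,1)$ | $1/2$ | $3/4$ | $3/4$ | $1$ |

Taking the minimum of each column, we obtain

$$\lambda(\{1,2,3\})+\lambda(\{1\})=1<\tfrac43=\lambda(\{1,2\})+\lambda(\{1,3\}).\qquad\square$$

This completes the classification in [4, Section 3]:

| Labeled | Shape | Always supermodular | Source |
|---|---|---|---|
| Yes | Single | Yes | [4]; Theorem 3 |
| Yes | Bounded | No | Theorem 4 |
| Yes | Constrained | No | [4] |
| No | Single | Yes | [4] |
| No | Bounded | No | [4] |
| No | Constrained | No | [4] |

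## 4. Strict Supermodularity

We return to the labeled single-shape model and the notation of Section 2. Chang and Hwang noted that $\lambda$ is strictly supermodular when the $\theta$'s are distinct. Identity (2.2) shows exactly when equality occurs.

**THEOREM 5.** *For $\lambda$ as in (2.1), equality holds in (1.1) for a pair $I,J$ if and only if*

$$\theta_{n(I_k\cap J_k)+1}=\theta_{n(I_k\cup J_k)}$$

*for every $k$ such that $c_k>0$ and $I_k,J_k$ are incomparable. In particular, $\lambda$ is strictly supermodular if the $\theta$'s are distinct.*

*Proof.* By the proof of Theorem 3, equality holds if and only if it holds in Lemma 2 for every pair $I_k,J_k$ with $c_k>0$. This is automatic for a comparable pair.

For an incomparable pair, put $a=n(I_k\cap J_k)$, $d=n(I_k\setminus J_k)\geqslant1$ and $e=n(J_k\setminus I_k)\geqslant1$. Equality in Lemma 2 means that $\theta_{a+t}=\theta_{a+e+t}$ for $1\leqslant t\leqslant d$, that is, that $\theta$ is constant on each index interval $[a+t,\,a+e+t]$. Successive intervals overlap, and their union is $[a+1,\,a+d+e]$. The condition is therefore $\theta_{a+1}=\theta_{a+d+e}$, as claimed.

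If the $\theta$'s are distinct and $I,J$ are incomparable, the condition fails at $k=p$. $\square$
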